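# The Limits of Adaptive Stepsizes for Extragradient Algorithms in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient algorithm solves monotone variational inequalities (VIs) with a last-iterate residual of order $1/\sqrt T$. Parameter-free variants adapt the stepsize to the local geometry and are often much faster. Existing lower bounds do not constrain them, because the hard instances are rotations, which adaptive rules solve at a linear rate. We prove a lower bound for all stepsize rules at once, in a dimension that does not grow with $T$. For every $\delta>0$ there is a dimension $d=O(\delta^{-2})$ in which, for every $T$, one constrained smooth convex-concave problem keeps the residual above $\Omega(T^{-1/2-\delta})$ under **every** sequence of positive stepsizes. This includes line searches, randomized rules, and stepsizes optimized with full knowledge of the problem. We also show that, under local Lipschitz continuity alone, every deterministic line-search-free rule diverges on some smooth strongly convex function in the plane.

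## 1 Introduction

The extragradient algorithm (EG) of Korpelevich [1] is a basic method for monotone VIs and convex-concave saddle-point problems. With a constant stepsize, its last iterate has residual $O(1/\sqrt T)$. Anchoring improves this to $O(1/T)$ [2], but changes the algorithm.

Shen and Kılınç-Karzan [3] keep the EG update and choose non-monotone stepsizes from local Lipschitz estimates. Their stepsizes have no a priori upper bound, and their experiments show large gains. Their analysis nevertheless gives the exponent $1/2$, and it needs backtracking when the operator is only locally Lipschitz. This raises two questions.

1. Can a better stepsize rule improve the exponent?
2. Can the line search be removed for locally Lipschitz operators?

Fixed dimension is the most favorable setting for the first question. A linear operator on $\mathbb R^d$ has at most $d$ time scales, and an adaptive rule can treat them one at a time. Moreover, when $T\gg d$, the stepsizes provide many more degrees of freedom than the iterate has coordinates.

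We show that even in this setting the exponent cannot exceed $1/2+O(1/\sqrt d)$. We also answer the second question negatively.

### 1.1 Related work

The $O(1/\sqrt T)$ last-iterate rate of constant-stepsize EG was proved by Golowich et al. [4] under an extra smoothness assumption, by Gorbunov et al. [5] without it, and by Cai et al. [6] with constraints. It is tight for constant stepsizes [4].

The closest work is that of Wu et al. [7]. On unconstrained biaffine problems, their predetermined schedules attain $O(T^{-2/3+\delta})$, and they prove an $\Omega(T^{-2/3-\delta})$ lower bound for such schedules. If the extrapolation stepsize is a fixed multiple of the update stepsize, they obtain $O(T^{-1+\delta})$. They ask whether acceleration by stepsizes alone extends to convex-concave problems and monotone VIs.

The lower bounds of [4, 7] use rotations $F(z)=i\omega z$. On such an instance the local Lipschitz estimate equals $\omega$, and the stepsize $1/(2\omega)$ converges linearly at a rate independent of $\omega$. Table 1 compares these bounds with ours.

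| Reference | Stepsizes | Covers adaptive rules | Lower bound |
|---|---|---|---|
| Golowich et al. [4] | constant | no | $T^{-1/2}$ |
| Wu et al. [7] | predetermined | no | $T^{-2/3-\delta}$ |
| Theorem 1 | arbitrary positive | yes | $T^{-1/2-\delta}$ |

*Table 1: Last-iterate lower bounds for EG in a dimension independent of $T$.*

For gradient descent, long steps do improve the exponent [8], and adaptivity improves it further [9]. The lower bounds of Ma and Chen [10] and Jung et al. [11] let selected long steps activate successive parts of an instance. Our construction shares this idea. Their instances are built from a given schedule, with a new component for each selected step. Ours must be fixed in advance and must reuse its coordinates.

Line searches for EG go back to Khobotov [12]. Under local Lipschitz continuity, line search can be avoided for gradient descent [13], the golden ratio algorithm [14], and a variant of forward-reflected-backward splitting [15]. The corresponding question for EG is raised in [3, Section 4.4].

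### 1.2 Contribution and outline

(i) We construct an instance of dimension $O(\delta^{-2})$ on which every positive stepsize sequence has residual and restricted gap $\Omega(T^{-1/2-\delta})$ (Theorem 1). The extrapolation stepsize may exceed the update stepsize by any bounded factor. Hence neither acceleration in [7] extends to constrained convex-concave problems, even with adaptivity and with constants depending on the dimension.

(ii) We show that no deterministic line-search-free rule makes EG converge for all locally Lipschitz monotone operators (Theorem 2). This includes Algorithm 1 of [3].

Section 2 contains preliminaries. Section 3 analyzes one iteration on a four-dimensional building block. Theorem 1 is proved in Section 3.1 and Theorem 2 in Section 3.2. Appendix A shows that the growth condition in [3, Proposition 1] must be strengthened even for globally Lipschitz operators.

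### 1.3 Notation

We identify $\mathbb C$ with $\mathbb R^2$, and all norms are Euclidean. Let $\operatorname{sat}(a)=\min\{1,\max\{a,0\}\}$ and $P(\xi)=1-\xi+\xi^2$. For real $a\ge0$ we have $P(a)\ge e^{-a}$ and $P(a)\ge3/4$, so $P(a)\ge e^{-\min\{1,a\}}$.

## 2 Preliminaries

### 2.1 Variational inequalities

Let $\mathcal Z\subset\mathbb R^d$ be closed and convex, and let $F$ be monotone. A point $z_*\in\mathcal Z$ solves the VI if $\langle F(z_*),z-z_*\rangle\ge0$ for all $z\in\mathcal Z$. A convex-concave function $\phi$ on a product set gives the operator $F=(\nabla_1\phi,-\nabla_2\phi)$.

We study the iteration
$$
w_t=\operatorname{Proj}_{\mathcal Z}(z_t-\gamma_tF(z_t)),\qquad z_{t+1}=\operatorname{Proj}_{\mathcal Z}(z_t-\eta_tF(w_t)).\tag{1}
$$

**Definition 1.** For $Q\ge1$, the stepsizes are *$Q$-admissible* if $0<\eta_t\le\gamma_t\le Q\eta_t$ for all $t$.

The case $Q=1$ is standard EG with arbitrary positive stepsizes.

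### 2.2 Convergence metrics

The tangent residual, the natural residual with parameter $\alpha>0$, and the gap restricted to a compact set $\mathcal B\subset\mathcal Z$ are
$$
\operatorname{Tan}(z)=\operatorname{dist}(0,F(z)+N_{\mathcal Z}(z)),\qquad
\operatorname{Nat}_\alpha(z)=\tfrac1\alpha\|z-\operatorname{Proj}_{\mathcal Z}(z-\alpha F(z))\|,
$$
$$
\operatorname{Gap}_{\mathcal B}(z)=\sup_{w\in\mathcal B}\langle F(w),z-w\rangle .
$$
Here $N_{\mathcal Z}$ is the normal cone. If $\mathcal Z=\mathbb R^k\times\mathcal Z'$, both residuals are at least the norm of the first $k$ components of $F(z)$. The extragradient residual of [3] dominates $\operatorname{Tan}$, so our lower bound applies to it too.

We will use two basic facts. The first lets us design the dynamics before arranging monotonicity.

**Lemma 1.** *Let $\mathcal Z=\prod_k\mathcal Z_k$, and let $W$ multiply each factor by its own positive scalar. If $(z_t)$ satisfies (1) for $(F,\mathcal Z)$, then $(Wz_t)$ satisfies (1) for $(WFW^{-1},W\mathcal Z)$ with the same stepsizes.*

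*Proof.* Projection acts on each factor separately, so $\operatorname{Proj}_{W\mathcal Z}(Wz)=W\operatorname{Proj}_{\mathcal Z}(z)$. ∎

**Lemma 2** (Whitney–Glaeser extension theorem [16]). *Let $E\subset\mathbb R^N$ be closed. Suppose $f:E\to\mathbb R$ and $V:E\to\mathbb R^N$ satisfy*
$$
|f(a)-f(b)-\langle V(b),a-b\rangle|\le M\|a-b\|^2,\qquad \|V(a)-V(b)\|\le M\|a-b\|
$$
*on $E$. Then $f$ extends to a differentiable function on $\mathbb R^N$ whose gradient equals $V$ on $E$ and is $C_NM$-Lipschitz, where $C_N$ depends only on $N$.*

## 3 Lower bounds for extragradient with arbitrary stepsizes

A rotation with frequency slightly below $T^{-1/2}$ can be damped only if $\sum_t\gamma_t^2\gg T$. This forces long steps to cluster at some scale. For each scale, our instance contains a chain of blocks, called *cells*, that detects such a cluster and then moves one coordinate far from the solution.

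Stepsizes chosen with knowledge of the instance could try to cancel the signals passed between cells. Lemma 3 gives a sign invariant that rules this out.

Fix $Q\ge1$, $\Lambda\ge2$ and $K\ge6Q$. Let
$$
\omega=\frac1{\Lambda^2K},\qquad 0<\varepsilon\le\frac\omega4,\qquad \lambda=\varepsilon+i\omega .
$$
Then $|\lambda|\le1/(2K)\le1/(12Q)$.

**Definition 2.** A *cell* has variables $(x,y)\in\mathcal C$ and $r\in\mathbb R$, where
$$
\mathcal C=\{(x,y)\in\mathbb C\times\mathbb R:\ |x|\le2,\ \ 0\le y\le\min\{3,\,2+\operatorname{Re}x\}\}.
$$
Its *input* $s^{\rm in}\in[0,1]$ is a function of variables outside the cell. With $h=\frac{6Q}K\,s^{\rm in}\operatorname{sat}(2-4|x|)$, its operator components are
$$
F_x=\lambda x,\qquad F_y=y+\frac1K-h,\qquad F_r=r-(1-\varepsilon)|x|-h .
$$
Its *output* is $s^{\rm out}=\operatorname{sat}\big(24Q\Lambda^4(|x|-r)\big)$.

The variable $x$ rotates, and $r$ tracks $|x|$ from above. A long extrapolation increases $|x|$ and switches the output on. When $x$ is small, the input pushes $y$ upward, and the projection turns this push into a displacement of $x$.

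In the next two lemmas we take one $Q$-admissible step $(\gamma,\eta)$ from a feasible point at which
$$
s^{\rm in}=0\quad\text{and}\quad r\ge|x|.\tag{2}
$$
A hat denotes a value at the extrapolated point, and a plus denotes a value at the next iterate.

**Lemma 3.** *Under (2), we have $r^+\ge|x^+|$.*

*Proof.* Let $\Pi$ be the projection onto the disc $\{|x|\le2\}$. If $y'\le2+\operatorname{Re}\Pi(x')$, then
$$
\operatorname{Proj}_{\mathcal C}(x',y')=\big(\Pi(x'),\ \min\{3,\max\{y',0\}\}\big).\tag{3}
$$
Indeed, the right side lies in $\mathcal C$ and is the projection onto the larger set $\{|x|\le2\}\times[0,3]$.

In the first half-step, $|\Pi((1-\gamma\lambda)x)-x|\le2\gamma|\lambda|\le\gamma/K$, while $y$ decreases by at least $\gamma/K$ before projection. Thus (3) applies and gives
$$
\hat x=\nu(1-\gamma\lambda)x\ \text{ for some }\nu\in(0,1],\qquad \hat y=0\ \text{ if }\gamma\ge1 .
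$$
Here $\nu$ is the factor applied by $\Pi$.

In the second half-step, the point to be projected is
$$
\tilde x=x-\eta\lambda\hat x,\qquad \tilde y=y-\eta\hat y-\eta/K+\eta\hat h .
$$
The same argument shows that (3) applies to $(\tilde x,\tilde y-\eta\hat h)$. Since projection is nonexpansive,
$$
|x^+-\Pi(\tilde x)|\le\eta\hat h.\tag{4}
$$

Put $a=|x|$, $\hat a=|\hat x|$, $u=r-a\ge0$ and $\sigma=|1-\gamma\lambda|$. Then $\hat a=\nu\sigma a=\min\{2,\sigma a\}$, so
$$
\Delta:=\hat a-(1-\gamma\varepsilon)a\ge0 .
$$
Substitution in (1) gives
$$
\hat r-\hat a=(1-\gamma)u-\Delta,\qquad
r^+=a+(1-\eta+\eta\gamma)u+\eta\Delta-\eta\varepsilon\hat a+\eta\hat h.\tag{5}
$$
We have $1-\eta+\eta\gamma\ge P(\eta)>0$. By (4), it therefore suffices to prove
$$
\min\{2,|\tilde x|\}\le a+\eta\Delta-\eta\varepsilon\hat a.\tag{6}
$$

*Case 1: $\gamma|\lambda|\le1$.* Write $\xi=\gamma\lambda$, $\beta=\gamma\varepsilon\le|\xi|/4$ and $\tau=\nu\eta/\gamma\in(0,1]$. Direct expansion gives
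$$
\tilde x=(1-\tau)x+\tau P(\xi)x,\qquad |P(\xi)|^2=1-2\beta\sigma^2-|\xi|^2(1-|\xi|^2).\tag{7}
$$
Consequently,
$$
(1-\beta\sigma)^2-|P(\xi)|^2\ge2\beta\sigma(\sigma-1)+|\xi|^2(1-|\xi|^2).
$$
The right side is nonnegative if $\sigma\ge1$. If $\sigma<1$, then $|\xi|^2<2\beta$, so $|\xi|<1/2$. Also $1-\sigma\le\beta$, so the right side is at least $-2\beta^2+\frac34|\xi|^2\ge0$.

Since $\beta\sigma\le1/2$, it follows that $|P(\xi)|\le1-\beta\sigma$. Hence $|\tilde x|\le a-\tau\beta\sigma a=a-\eta\varepsilon\hat a$, which proves (6).

*Case 2: $\gamma|\lambda|>1$ and $a\le5\hat a/6$.* Here $\Delta\ge\hat a/6\ge(|\lambda|+\varepsilon)\hat a$. Thus (6) follows from $|\tilde x|\le a+\eta|\lambda|\hat a$.

*Case 3: $\gamma|\lambda|>1$ and $a>5\hat a/6$.* Since $\sigma^2=1-2\gamma\varepsilon+\gamma^2|\lambda|^2\ge3/2$, we must have $\hat a=2$, and so $a>5/3$. Moreover $\gamma\ge\eta\ge\gamma/Q>12$. The right side of (6) equals
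$$
2+(\eta-1)(2-a)+\eta\varepsilon(\gamma a-2)\ge2 .\qquad∎
$$

The next lemma describes steps that damp the rotation only slightly.

**Lemma 4.** *Assume (2) and $\kappa:=\gamma\varepsilon+\gamma^2\omega^2\le1/8$.*

(a) *If $|x|\ge7/8$, then $|x^+|\ge(1-\kappa)|x|$.*

(b) *We have $|x^+|\le\max\big\{\frac32,\ \big(1-\frac{\gamma^2\omega^2}{4Q}\big)|x|\big\}$.*

(c) *If $\gamma\ge K$, $|x|\le1/8$ and $\hat s^{\rm in}=1$, then $|x^+|\ge1$.*

(d) *If $\gamma\ge K$ and $\frac18\le|x|\le2-\frac1{2Q\Lambda^4}$, then $\hat s^{\rm out}=1$.*

*Proof.* We keep the preceding notation. The hypothesis gives $\gamma|\lambda|\le1/2$, so $\sigma\le3/2$ and $\nu\ge2/3$.

(a) Since $\hat a\ge7a/8>1/2$, we have $\hat h=0$. By (4), $x^+=\Pi(\tilde x)$. The claim follows because $\tilde x/x=1-\nu\eta\lambda+\nu\eta\gamma\lambda^2$ has real part at least $1-\kappa$.

(b) Suppose first that $\hat h=0$. Then $|x^+|\le|\tilde x|$. By (7), $|P(\xi)|\le1-\frac38\gamma^2\omega^2$. Since $\tau\ge2/(3Q)$, we obtain $|x^+|\le(1-\gamma^2\omega^2/(4Q))a$.

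Suppose now that $\hat h>0$. Then $\hat a<1/2$ and $a\le8\hat a/7$, so $|\tilde x|<1$. Project $(\tilde x,\tilde y)$ onto
$$
\{(x,y):0\le y\le\min\{3,2+\operatorname{Re}x\}\}.
$$
This preserves the imaginary part of $\tilde x$ and moves its real part to a point of $[\operatorname{Re}\tilde x,1]$. The result has $|x|\le\sqrt2$, so it is also the projection onto $\mathcal C$. Thus $|x^+|\le3/2$.

(c) Here $\hat a\le1/4$, so $\hat h=6Q/K$. Since $\hat y=0$, we get $\tilde y\ge5Q\eta/K\ge5$. The vector $(\operatorname{Re}\tilde x-1,\tilde y-3)$ is then a nonnegative combination of $(-1,1)$ and $(0,1)$. These are the outward normals at the vertex $(\operatorname{Re}x,y)=(1,3)$. The projection described in (b) therefore has $\operatorname{Re}x^+=1$.

(d) By (5), $\hat a-\hat r\ge\Delta$. If $\hat a=2$, then $\Delta\ge2-a\ge1/(2Q\Lambda^4)$. Otherwise,
$$
\Delta=\frac{a\gamma^2\omega^2}{\sigma+1-\gamma\varepsilon}\ge\frac1{24\Lambda^4}.
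$$
In both cases $\hat s^{\rm out}=1$. ∎

### 3.1 Lipschitz continuous $F$

Fix an integer $n\ge9$ and $Q\ge1$. Until Theorem 1, the horizon $T$ is sufficiently large in terms of $n$ and $Q$, and constants in $O(\cdot)$ depend only on these two numbers. Set
$$
\Lambda=T^{1/(2n)},\qquad B=8n,\qquad m=32n+1,\qquad K_b=\Lambda^{18+b}.
$$
Then $K_0\le T$, $K_n=K_0\sqrt T=T^{1/2+9/n}$, and $K_B=K_0T^4\le T^5$.

For each $b=0,\dots,B-1$, take $m$ cells $(b,1),\dots,(b,m)$ with parameters
$$
K=K_b,\qquad \omega_b=1/K_{b+2},\qquad \varepsilon_b=K_0\omega_b^2 .
$$
Denote the output of cell $(b,j)$ by $s_{b,j}$, and let its input be $s_{b,j-1}$.

Add unconstrained variables $v\in\mathbb C$ and $p,q\in\mathbb R$. Let $g(p)=\log p$ for $p\ge1/T$, extended by its tangent line for $p<1/T$. Then $g$ is concave and $T$-Lipschitz, and $g\ge\log$ on $(0,\infty)$. Define
$$
F_v=\frac{iv}{K_n},\qquad F_p=\frac p{T^2}-T^2\sum_{b=0}^{B-1}s_{b,m},\qquad F_q=q+g(p)-\frac1{T^2}.
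$$
All chains have the same first input,
$$
s_{b,0}=s_0:=\operatorname{sat}\big(-2T^4(q+g(p))\big).
$$

The feasible set $\mathcal Z$ is the product of the domains of all these variables. Its dimension is $4+4Bm=O(n^2)$. The initial point $z_0$ has $v=p=1$ and all other variables zero.

Call a feasible point *regular* if $p\ge2/T$, $q+g(p)\ge0$, and $r\ge|x|$ in every cell. All inputs and outputs vanish at a regular point, so (2) holds in every cell. The point $z_0$ is regular.

Fix any $Q$-admissible stepsize sequence. We first analyze $p$ and $q$.

**Lemma 5.** *If $z_t$ is regular, then*
$$
p_{t+1}\ge P(\eta_t/T^2)\,p_t+\eta_tT^2\sum_bs_{b,m}(w_t)\tag{8}
$$
*and $q_{t+1}+g(p_{t+1})\ge0$. If also $\gamma_t\ge1$, then $s_0(w_t)=1$.*

*Proof.* We omit $t$. Since $\hat p=(1-\gamma/T^2)p$ and $\gamma\ge\eta$, the update of $p$ gives (8).

Put $u=q+g(p)\ge0$ and $J(a)=g(p)-g((1-a)p)-a$. The function $J$ is convex with $J(0)=J'(0)=0$. It is therefore nonnegative and nondecreasing for $a\ge0$. The update of $q$ gives
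$$
\hat u=(1-\gamma)u-J(\gamma/T^2),
$$
$$
u^+=(1-\eta+\eta\gamma)u+\eta J(\gamma/T^2)+\eta/T^2+g(p^+)-g(p).
$$
By (8), $g(p^+)\ge\log p^+\ge g(p)-\eta/T^2$. Hence $u^+\ge0$.

If $\gamma\ge1$, then
$$
-\hat u\ge J(T^{-2})=-\log(1-T^{-2})-T^{-2}\ge T^{-4}/2,
$$
so $\hat s_0=1$. ∎

Let $\kappa_b(\gamma)=\gamma\varepsilon_b+\gamma^2\omega_b^2$. A *$b$-window* is a set of consecutive indices $t$ at which $z_t$ is regular and over which $\sum_t\kappa_b(\gamma_t)\le1/8$. The key point is that, within a window, each cell can fail to pass on a signal only once.

**Lemma 6.** *If a $b$-window contains $m+2$ indices with $\gamma_t\ge K_b$, then $p_{t+1}\ge T^2$ for some index $t$ in the window.*

*Proof.* Call an index of the window long if $\gamma_t\ge K_b$. By Lemma 4(b), after the first long index every cell $(b,j)$ satisfies $|x|\le2-1/(2Q\Lambda^4)$ for the rest of the window.

Let $A_j$ be the set of the remaining long indices at which $s_{b,j}(w_t)=1$. Lemma 5 gives $|A_0|\ge m+1$.

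Suppose that $t\in A_{j-1}\setminus A_j$, and consider cell $(b,j)$. By Lemma 4(d), $|x_t|<1/8$. By Lemma 4(c), $|x_{t+1}|\ge1$. Lemma 4(a) and the definition of a window then keep $|x|\ge7/8$ for the rest of the window. By Lemma 4(d), every later long index belongs to $A_j$.

Thus $A_{j-1}\setminus A_j$ has at most one element, and $|A_m|\ge|A_0|-m\ge1$. For $t\in A_m$, inequality (8) gives $p_{t+1}\ge\eta_tT^2\ge T^2$. ∎

We now combine the constraints from all scales. Write $\bar\gamma_t=\max\{\gamma_t,K_0\}$.

**Lemma 7.** *There is a constant $C_0$, depending only on $n$, with the following property. Let $I$ consist of at most $T$ consecutive indices such that $z_t$ is regular and $p_{t+1}<T^2$ for all $t\in I$. Then*
$$
\sum_{t\in I}\min\{1,\bar\gamma_t^2/K_n^2\}\le C_0 .
$$

*Proof.* Define
$$
\Phi_b=\sum_{t\in I}\min\{1,\bar\gamma_t^2/K_b^2\},\qquad N_b=\#\{t\in I:\gamma_t\ge K_b\}.
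$$
Separating the indices counted by $N_b$ gives
$$
\Phi_{b+1}\le\Lambda^{-2}\Phi_b+N_b.\tag{9}
$$
We have $N_B=0$. Indeed, $\gamma_t\ge K_B$ would imply $\eta_t\ge T^4$, and then (8) would give $p_{t+1}\ge2P(T^2)/T\ge T^2$.

Fix $b<B$. Split $I$ into consecutive pieces, ending a piece as soon as its sum of $\kappa_b(\gamma_t)$ exceeds $1/8$. Since $\kappa_b(\gamma_t)\le2\bar\gamma_t^2/K_{b+2}^2$, there are at most $1+16\Phi_{b+2}$ pieces. Removing the last index of a piece leaves a $b$-window. By Lemma 6, each piece contributes at most $m+2$ to $N_b$. With $M=16(m+2)$, we obtain
$$
N_b\le M(1+\Phi_{b+2}).\tag{10}
$$

We claim that
$$
\Phi_{b+1}\le2\Lambda^{-2}\Phi_b+(4M)^{B-b}\qquad(0\le b\le B).\tag{11}
$$
For $b=B$ this follows from (9). If it holds for $b+1$, then (9) and (10) give
$$
(1-2M\Lambda^{-2})\Phi_{b+1}\le\Lambda^{-2}\Phi_b+M+M(4M)^{B-b-1}.
$$
Since $\Lambda^2\ge4M$ for large $T$, this proves (11) for $b$.

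Finally, $\Phi_0\le T=\Lambda^{2n}$. Iterating (11) gives $\Phi_n\le2^n+n(4M)^B=:C_0$. ∎

**Lemma 8.** *Let $c_0=e^{-2QC_0}$. For every $t\le T$, the iterate $z_t$ is regular, and*
$$
|v_t|\ge c_0\qquad\text{or}\qquad p_t\ge c_0T^2 .
$$

*Proof.* We use induction on $t$. The claim holds for $t=0$. Suppose that $z_0,\dots,z_{t-1}$ are regular. Let $t'$ be the last index in $\{0,\dots,t\}$ with $p_{t'}\ge T^2$, and set $t'=0$ if there is none. Lemma 7 applies to $I=\{t',\dots,t-1\}$.

Since $K_n^2=K_0^2T\le\bar\gamma_kT^2$, we have $\eta_k/T^2\le\bar\gamma_k^2/K_n^2$ for every $k$. Thus (8) gives
$$
p_t\ge e^{-C_0}p_{t'}\ge c_0\,p_{t'}.
$$
In particular, $p_t\ge c_0\ge2/T$ for large $T$. Together with Lemmas 3 and 5, this shows that $z_t$ is regular. If $t'>0$, it also gives $p_t\ge c_0T^2$.

Suppose that $t'=0$, and put $a_k=\eta_k\gamma_k/K_n^2$. Step $k$ multiplies $v$ by $1-a_k-i\eta_k/K_n$. The modulus of this factor is at least $1-a_k\ge e^{-2a_k}$ if $a_k\le1/2$, and at least $(2Q)^{-1/2}\ge e^{-Q}$ otherwise. In both cases it is at least $e^{-2Q\min\{1,a_k\}}$. Lemma 7 gives $|v_t|\ge c_0$. ∎

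It remains to make the operator monotone. Let $W$ scale the factors of $\mathcal Z$ by the following weights.

| Factor | $v$ and $p$ | $q$ | $(x,y)$ in cell $(b,j)$ | $r$ in cell $(b,j)$ |
|---|---|---|---|---|
| Weight | $1$ | $T^{-3}$ | $\rho_j:=T^{-8}\Lambda^{j-1}$ | $\rho_j\sqrt{\varepsilon_b}/\Lambda$ |

Note that $\rho_m=T^8$ and $\sqrt{\varepsilon_b}=\Lambda^7/K_b$.

**Lemma 9.** *The operator $\mathcal F=WFW^{-1}$ has the form*
$$
\mathcal F(z)=Sz+Dz+f_0+D^{1/2}H(D^{1/2}z),\tag{12}
$$
*where $S$ is skew-symmetric, $D$ is diagonal and positive semidefinite, $\|S\|,\|D\|\le1$, $f_0$ is a constant vector, and $H$ is $O(1/\Lambda)$-Lipschitz. In particular, $\mathcal F$ is monotone and $3$-Lipschitz for large $T$.*

*Proof.* Let $S$ collect the rotations of $v$ and of the variables $x$. Let $D$ have diagonal entries
$$
\mu_v=0,\qquad \mu_p=T^{-2},\qquad \mu_x=\varepsilon_b,\qquad \mu_q=\mu_y=\mu_r=1 .
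$$
Both matrices commute with $W$. After these terms and the constants are removed from $F$, the remaining nonzero components are
$$
G_p=-T^2\sum_bs_{b,m},\qquad G_q=g(p),\qquad G_y=-h,\qquad G_r=-(1-\varepsilon_b)|x|-h .
$$
None involves $v$, so (12) defines $H$ on the other coordinates. We set $H_v=0$.

For variables $k,k'\neq v$, let $W_k$ be the weight of $k$, and let $L_{kk'}$ be the global Lipschitz constant of $G_k$ in $k'$. The Lipschitz constant of $H$ is at most the sum of the numbers
$$
\Gamma_{kk'}=\frac{W_kL_{kk'}}{W_{k'}\sqrt{\mu_k\mu_{k'}}}.
$$
The following table lists all nonzero dependencies.

| $k$ | $k'$ | $L_{kk'}$ | $\Gamma_{kk'}$ |
|---|---|---|---|
| $q$ | $p$ | $T$ | $T^{-1}$ |
| $y,r$ in $(b,1)$ | $p$ | $O(T^5)$ | $O(T^{-2})$ |
| $y,r$ in $(b,1)$ | $q$ | $O(T^4)$ | $O(T^{-1})$ |
| $y,r$ in $(b,j)$, $j\ge2$ | $x,r$ in $(b,j-1)$ | $O(\Lambda^4/K_b)$ | $O(\Lambda^{-1})$ |
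| $y$ in $(b,j)$ | $x$ in $(b,j)$ | $O(1/K_b)$ | $O(\Lambda^{-7})$ |
| $r$ in $(b,j)$ | $x$ in $(b,j)$ | $O(1)$ | $O(\Lambda^{-1})$ |
| $p$ | $x,r$ in $(b,m)$ | $O(T^2\Lambda^4)$ | $O(K_bT^{-5}\Lambda^{-2})$ |

Since $K_b\le T^5$ and $\Lambda\le T$, every entry in the last column is $O(1/\Lambda)$. The number of terms depends only on $n$, which proves the claim about $H$.

Once $H$ is $1$-Lipschitz, $\mathrm{Id}+H$ is monotone. By (12), $\mathcal F$ is then monotone and $3$-Lipschitz. ∎

We can now state the main result.

**Theorem 1.** *For every $\delta\in(0,1]$ there is a dimension $d\le C\delta^{-2}$, with $C$ an absolute constant, such that for every $Q\ge1$ the following holds with some $c=c(\delta,Q)>0$.*

*For every $T\ge1$ and $L,R>0$, there exist a closed convex set $\mathcal Z\subset\mathbb R^d$, a monotone $L$-Lipschitz operator, a solution $z_*$, and a point $z_0\in\mathcal Z$ with $\|z_0-z_*\|\le R$, such that for **every** $Q$-admissible stepsize sequence, every $t\le T$ and every $\alpha>0$,*
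$$
\min\{\operatorname{Tan}(z_t),\operatorname{Nat}_\alpha(z_t)\}\ge\frac{cLR}{T^{1/2+\delta}},\qquad
\operatorname{Gap}_{\mathcal B}(z_t)\ge\frac{cLR^2}{T^{1/2+\delta}} .
$$
*Here $\mathcal B=\{z\in\mathcal Z:\|z-z_*\|\le R\}$. The VI can be chosen to be a smooth convex-concave saddle-point problem.*

*Proof.* Take $n=\lceil9/\delta\rceil$, so that $K_n\le T^{1/2+\delta}$. It suffices to treat large $T$: one large horizon covers all smaller horizons after $c$ is decreased.

We use the instance $(\mathcal F,W\mathcal Z)$ with initial point $Wz_0$. By Lemma 1, its iterates are the scaled iterates analyzed above. We describe points by their unscaled coordinates and measure distances after scaling.

*The solution.* Let $z_*$ have $q=T^{-2}-g(0)=T^{-2}+1+\log T$ and all other variables zero. All inputs and outputs vanish there. The only nonzero components of $\mathcal F$ at this point are its $y$-components, which are positive. Since $y\ge0$ on the feasible set, $z_*$ is a solution. Its distance from $z_0$ is at most $2$.

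*The residuals.* The variables $v$ and $p$ are unconstrained and have weight one. At a regular point, their operator components have norms $|v|/K_n$ and $p/T^2$. By Lemma 8, both residuals are at least $c_0/K_n$.

*The gap.* Consider test points with all cell variables zero and
$$
|v'|=1,\qquad p'\in\{0,1\},\qquad q'=T^{-2}-g(p').
$$
They lie within distance $2$ of $z_*$. At these points all inputs and outputs vanish, $F_q=0$, and the $y$-components contribute nonnegatively to the gap. Choose $v'$ with $\langle iv',v_t\rangle=|v_t|$. The gap is then at least
$$
\max_{p'\in\{0,1\}}\Big(\frac{|v_t|}{K_n}+\frac{p'(p_t-p')}{T^2}\Big)\ge\frac{c_0}{K_n}
$$
for large $T$, again by Lemma 8.

*A saddle-point formulation.* Apply Lemma 2 on the diagonal $\{(a,a)\}$, with values zero and gradients $(H(a),-H(a))$. The first condition holds because these gradients are orthogonal to the diagonal. The second holds with $M=O(1/\Lambda)$. For large $T$, we obtain a function $k$ with $1$-Lipschitz gradient and $\nabla k(a,a)=(H(a),-H(a))$. On $W\mathcal Z\times W\mathcal Z$, define
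$$
\phi(z,z')=\tfrac12\langle Dz,z\rangle-\tfrac12\langle Dz',z'\rangle+\langle z,Sz'\rangle+\langle f_0,z-z'\rangle+k(D^{1/2}z,D^{1/2}z').
$$
The function $\frac12\|a\|^2-\frac12\|a'\|^2+k(a,a')$ is convex-concave, and hence so is $\phi$. The saddle operator of $\phi$ is $3$-Lipschitz and equals $(\mathcal F(z),\mathcal F(z))$ at $(z,z)$.

EG started on the diagonal therefore produces two copies of the preceding iterates. The solution and the test points duplicate in the same way. All the lower bounds persist, with the dimension doubled and the radius $2$ replaced by $2\sqrt2$.

Finally, rescaling the operator and the space gives the prescribed $L$ and $R$. This multiplies all stepsizes by a common factor, so it preserves admissibility. ∎

**Remark 1.** Constant stepsizes attain $O(LR/\sqrt T)$ in every dimension [6]. Thus, for large $d$, the best worst-case exponent achievable by any stepsize rule for standard EG lies between $1/2$ and $1/2+O(d^{-1/2})$. Work spent choosing the stepsizes is not counted.

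**Remark 2.** The instance depends on $T$, its feasible set is unbounded, and we have not optimized $c$. The theorem does not cover $\eta_t>\gamma_t$ or unbounded ratios $\gamma_t/\eta_t$. We do not know whether $\delta=0$ is possible in a fixed dimension.

### 3.2 Local Lipschitzness: line search is necessary

Theorem 1 limits the speed of every rule. Without a global Lipschitz constant, a rule that commits to its step before seeing $F(w_t)$ cannot even ensure convergence.

**Definition 3.** A *deterministic line-search-free rule* chooses $\gamma_t,\eta_t>0$ as functions of $z_0,\dots,z_t$, of $w_0,\dots,w_{t-1}$, and of the values of $F$ at these points.

Algorithm 1 of [3] is such a rule. No relation between $\gamma_t$ and $\eta_t$ is required here.

**Theorem 2.** *For every deterministic line-search-free rule there is a $1$-strongly convex function $f\in C^\infty(\mathbb R^2)$, minimized at the origin, such that (1) with $F=\nabla f$, $\mathcal Z=\mathbb R^2$ and $z_0=(2,2)$ satisfies $\|z_t\|\to\infty$ and $\|F(z_t)\|\to\infty$.*

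*Proof.* Let $A=\operatorname{diag}(1,2)$ and $f^{(0)}(z)=\frac12\langle Az,z\rangle$. Let $\psi$ vanish on $(-\infty,0]$ and satisfy $\psi'(s)=e^{-1/s}$ for $s>0$. It is smooth and convex, with bounded derivative.

We construct functions $f^{(t)}$ and radii $R_t$ with three properties:

- $\nabla f^{(t)}(z)-Az$ is bounded in $z$;
- all points $z_k,w_k$ with $k<t$ have norm at most $R_t$;
- the line $z_t+\mathbb R\nabla f^{(t)}(z_t)$ has distance greater than $R_t$ from the origin.

These hold for $t=0$ with $R_0=1/2$.

At step $t$, the rule chooses $\gamma_t$ and $\eta_t$. The points $z_t$ and $w_t$ are distinct and lie on the above line. Slightly tilting its normal gives a unit vector $e_t$, not parallel to a coordinate axis, and a number $b_t$ with
$$
R_t<\langle e_t,z_t\rangle<b_t<\langle e_t,w_t\rangle .
$$
For $M_t>0$, set
$$
f^{(t+1)}(z)=f^{(t)}(z)+M_t\,\psi(\langle e_t,z\rangle-b_t).
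$$
This changes none of the information used so far. The next iterate is
$$
z_{t+1}=z_t-\eta_t\nabla f^{(t)}(w_t)-\eta_tM_t\,\psi'(\langle e_t,w_t\rangle-b_t)\,e_t .
$$
As $M_t\to\infty$, this point tends to infinity in the direction $-e_t$, where the added term vanishes. Hence $\nabla f^{(t+1)}(z_{t+1})=Az_{t+1}+O(1)$, uniformly in large $M_t$.

Since $Ae_t$ is not parallel to $e_t$, the distance of the next line from the origin tends to infinity. Choose $M_t$ so that it exceeds $R_{t+1}:=R_t+1+\|z_t\|+\|w_t\|$. This completes the induction.

Because $b_t>R_t\to\infty$, the sum defining $f=\lim_tf^{(t)}$ is locally finite. Thus $f$ is smooth, $1$-strongly convex and minimized at the origin. Later terms vanish near all earlier query points, so the algorithm run on $f$ generates the constructed sequence. Finally, $\|\nabla f(z_t)\|\ge\|z_t\|>R_t$. ∎

## A Stepsize growth under global Lipschitz continuity

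Algorithm 1 of [3] uses
$$
\gamma_{t+1}=\eta_{t+1}=\min\{\lambda_t\eta_t,\ \theta/L_t,\ \theta/\hat L_t\},\qquad\theta\in(0,1).
$$
Here $L_t$ and $\hat L_t$ are the difference quotients of $F$ on the pairs $(z_t,w_t)$ and $(w_t,z_{t+1})$, with $\hat L_t=0$ if the latter points coincide. A zero estimate imposes no restriction on the stepsize.

Proposition 1 in the April 2026 version of [3] asserts convergence for globally Lipschitz monotone operators whenever $\lambda_t\ge1$ and $\lambda_t\to1$. Its proof infers $\liminf_t\eta_{t+1}/\eta_t\ge1$ from $\inf_t\eta_t>0$. This inference fails, and the following example shows that the hypothesis is insufficient.

Take $F(z)=\min\{z,1\}$ on $\mathbb R$. Suppose the iterate is a large number $X$ and the stepsize is $\theta$. Put $N=\lceil X^{1/3}\rceil$, and choose $\lambda>1$ with
$$
\theta(1+\lambda+\dots+\lambda^{N-1})=X-1 .
$$
With growth factor $\lambda$, the next $N$ steps remain where $F=1$ and end at $z=1$. The following stepsize is $\eta=\theta\lambda^N\ge(X-1)/N$. It gives
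$$
w=1-\eta,\qquad z^+=1+\eta(\eta-1)\ge2X .
$$
At this step $L_t=1$ and $\hat L_t\le1$, so the stepsize returns to $\theta$, and the construction repeats from $z^+$.

Since $\lambda\le(X/\theta)^{1/(N-1)}\to1$ as $X\to\infty$, the resulting growth factors tend to one. Yet every iterate has residual $1$.

The argument in [3] is valid under the stronger condition $\sum_t(\lambda_t-1)<\infty$, because the stepsizes then converge to a positive limit. None of our proofs uses that proposition.
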